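# Efficient estimation of the Lévy-driven Graph Ornstein–Uhlenbeck process from asynchronous, event-triggered observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Graph Ornstein–Uhlenbeck (GrOU) process when each node reports at its own random times, at most $\Delta$ apart, over a horizon $T$. Neither the Lévy triplet of the noise nor the rule producing the times is known. We construct estimators of the dynamics matrix that satisfy a stable central limit theorem with the optimal covariance of a continuous record. If the times are arbitrary stopping times and the jumps have an exponential moment, it suffices that $\Delta\to0$ and $T\to\infty$, at any relative speed. Second moments suffice if the times are independent of the process. If the times may depend on the future of the path, the theorem holds under second moments when $T\Delta\to0$. This last condition is necessary: without it, no regular estimator exists. The activity and asymmetry of the small jumps are unrestricted throughout.

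## 1 Introduction

Lévy-driven Ornstein–Uhlenbeck (OU) processes describe mean-reverting systems exposed to shocks, such as prices or power generation on a network. The components of such systems are rarely recorded together. A price is seen when a trade occurs, and an event-based meter reports when its reading has moved far enough. Observation times then differ between nodes and depend on the process.

Extending Mai [17], Courgeau and Veraart [6] proved a stable central limit theorem for a jump-filtered estimator of the GrOU dynamics matrix, with the same limit as under continuous observation. They require a deterministic grid common to all nodes, with $O(T/\Delta)$ points and $T\Delta^{1/2}\to0$. They also require a driftless noise, conditions on the small jumps and, under infinite activity, fourth moments. They leave asynchronous observation as an open problem.

Conditions linking $T$ and $\Delta$, which we call *balance conditions*, remain in the extensions [16, 5]. For scalar jump diffusions of finite activity, [9] needs roughly $T\Delta^2\to0$. Amorino and Gloter [2] remove the balance condition for a scalar process at deterministic times. Their contrast is computed from the transition law, so it uses the jump measure; its explicit finite-activity version needs a polynomially small mesh. For asynchronous data [11] over a long horizon, Ogihara [21] obtains efficiency for diffusions with nonrandom coefficients and independent times, and leaves state-dependent coefficients open. Ogihara and Uehara [22] treat Lévy processes under a balance condition. Random sampling of the whole state vector is studied in [1, 7]. We know of no earlier efficiency result for a state-dependent drift under asynchronous stopping times.

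In this article, we obtain the efficient stable limit for asynchronous data and an unknown Lévy triplet in three regimes.

| Observation times | Moment condition | Balance condition |
|---|---|---|
| Arbitrary stopping times | an exponential moment | none (Theorem 3.2) |
| Independent of the process | second moments | none (Theorem 3.3) |
| Arbitrary, possibly anticipating | second moments | $T\Delta\to0$, sufficient and necessary (Theorems 3.3 and 4.2) |

The first row is the main result. Its difficulty is that a jump can itself trigger a report, so that filtering may create a bias which depends on the unknown rule. We run the noiseless dynamics *backward* in time, overwriting a coordinate whenever it was observed. The reconstruction error is then a stochastic integral with a predictable and computable integrand. This gives polynomial estimating functions which are exactly unbiased under every stopping rule, and suitable polynomials remove the jumps.

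Several ingredients are borrowed. Overwriting observed coordinates is the direct insertion method of data assimilation [12], a field in which backward integration is also used [4]. Our polynomials are the time-space harmonic polynomials of [23], and their leading terms are the Teugels martingales of [20]. Explicit polynomial martingale estimating functions appear in [15]. Lagged instruments [10] and one-step estimators [24] are classical. Our lower bound is related in spirit to the coupling of noise in [19].

Section 2 defines the model and the estimators, and Section 3 states the limit theorems. Section 4 treats optimality. The technical lemmas are in Appendix A and the remaining proofs are in Appendices B–E.

## 2 The Graph Ornstein–Uhlenbeck process and asynchronous estimators

### 2.1 Notations

We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\xrightarrow{\rm st}$ for $\mathcal F$-stable convergence. The canonical basis of $\mathbb R^d$ is $(e_j)$. For $y\in\mathbb R^d$ we put $y^+=(1,y^\top)^\top$. The dimension $d$ is fixed. Limits are taken as $N\to\infty$, and the index $N$ is usually omitted.

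### 2.2 The Lévy-driven Ornstein–Uhlenbeck process

Let $L$ be an $(\mathcal F_t)$-Lévy process and let
$$dY_t=-QY_t\,dt+dL_t,\qquad L_t=bt+M_t,\qquad M=W+J. \tag{2.1}$$
Here $W$ is a Brownian motion with covariance $\Sigma$, and $J_t=\int_0^t\!\int x\,\widetilde\Pi(ds,dx)$, where $\widetilde\Pi$ is the compensated jump measure with Lévy measure $\nu$.

**Assumption 1.** The eigenvalues of $Q$ have positive real parts, $\Sigma$ is positive definite, $\int|x|^2\nu(dx)<\infty$, and $Y_0\in L^2(\mathcal F_0)$.

Stationarity is not required. The invariant law has mean and covariance
$$\mu=Q^{-1}b,\qquad \Gamma=\int_0^\infty e^{-Qt}\,\mathrm{Cov}(L_1)\,e^{-Q^\top t}dt.$$
Put $X=Y-\mu$ and $\vartheta_0=(b,-Q)\in\mathbb R^{d\times(d+1)}$, so that the drift is $\vartheta_0Y_t^+$. A trial value is written $\vartheta=(\beta,-R)$.

A GrOU process [6] is obtained by requiring $\mathrm{vec}\,Q=\mathcal D\theta$, where $\mathcal D$ is determined by the graph and has full column rank. The $\theta$-GrOU model is $Q=\theta_1\overline A+\theta_2I$, with $\overline A\ne0$ the row-normalised adjacency matrix. In the $\psi$-GrOU model, the diagonal entries and the entries on edges are free.

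### 2.3 Backward reconstruction

Node $i$ is observed on a finite random set $\mathcal T^i$. The data are the pairs $(t,Y^i_t)$ with $t\in\mathcal T^i$, for each $i\le d$. We call $(\mathcal T^i)_{i\le d}$ the *design*.

**Assumption 2.** There are known deterministic sequences $T=T_N\to\infty$ and $\Delta=\Delta_N\to0$ such that $\{0,T\}\subset\mathcal T^i\subset[0,T]$, and consecutive points of each $\mathcal T^i$ are at most $\Delta$ apart.

Let $\tau_i(t)$ be the first point of $\mathcal T^i$ strictly after $t$, with $\tau_i(T)=T$. Put $z^i_t=Y^i_{\tau_i(t)}$. The *backward reconstruction* is the solution of
$$\widehat Y^i_t(\vartheta)=z^i_t-\int_t^{\tau_i(t)}\big(\vartheta\,\widehat Y_s(\vartheta)^+\big)^i\,ds,\qquad i\le d. \tag{2.2}$$
It is computed by starting from $Y_T$, solving $\dot y=\beta-Ry$ backward, and resetting coordinate $i$ to its observed value at each point of $\mathcal T^i$.

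For $t<s\le T$, let $t_1<\dots<t_m$ be the points of $\bigcup_i\mathcal T^i$ in $(t,s)$. Let $D_l$ be diagonal with $i$-th entry $\mathbb 1\{t_l\notin\mathcal T^i\}$. Define
$$U(t,s;R)=e^{R(t_1-t)}D_1e^{R(t_2-t_1)}D_2\cdots D_me^{R(s-t_m)},$$
which is $e^{R(s-t)}$ if $m=0$. Set $U=0$ for all other $(t,s)$.

### 2.4 Discretised estimators

Let $h=T/n$, $s_k=kh$ and $I_k=(s_k,s_{k+1}]$, where $n$ is chosen in Section 3.1. Sums over $k$ run from $0$ to $n-1$, and $\Delta_k$ denotes an increment over $I_k$. Define the residuals and kernels
$$\xi_k(\vartheta)=\Delta_k\widehat Y(\vartheta)-\vartheta\int_{I_k}\widehat Y_s(\vartheta)^+ds,$$
$$K_k(s;R)=\mathbb 1_{I_k}(s)I+U(s_{k+1},s;R)-U(s_k,s;R)+R\int_{I_k}U(t,s;R)\,dt.$$
Let $B_k^i$ be the last value reported by node $i$ at or before $s_k$, and put
$$\bar B=n^{-1}\sum_kB_k,\qquad \widehat\Gamma=n^{-1}\sum_k(B_k-\bar B)(B_k-\bar B)^\top.$$

**Definition 2.1.** The *unfiltered estimator* $\check\vartheta=(\check b,-\check Q)$ is the root in $\{|\vartheta|\le1/h\}$ of
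$$F(\vartheta)=T^{-1}\sum_k\xi_k(\vartheta)(B_k^+)^\top.$$
Given filtered residuals $g_k\in\mathbb R^d$, the *filtered estimator* is
$$\widehat Q=\check Q-T^{-1}\sum_kg_k(B_k-\bar B)^\top\,\widehat\Gamma^{-1}. \tag{2.3}$$
An estimator is set to zero if a required inverse or unique root does not exist.

We use two choices of $g_k$.

**The bounded filter.** Let $f(x)=v\tanh(x/v)$ with $v=h^{1/4}$, acting coordinatewise. The choice $g_k=f(\xi_k(\check\vartheta))$ defines $\widehat Q^f$.

**The polynomial filter.** Define polynomials $H_r(x;\lambda_2,\dots,\lambda_r)$ by the formal series
$$\exp\Big(tx-\sum_{l\ge2}\lambda_l\frac{t^l}{l!}\Big)=\sum_{r\ge0}H_r\frac{t^r}{r!}. \tag{2.4}$$
Thus $H_1=x$, $H_2=x^2-\lambda_2$ and $H_3=x^3-3\lambda_2x-\lambda_3$.

Fix a polynomial $P(x)=\sum_{r=1}^pa_rx^r$ with $a_1=1$. Let $\kappa=(\kappa_2,\dots,\kappa_p)$, where $\kappa_l$ is a homogeneous polynomial of degree $l$ on $\mathbb R^d$. For $u\in\mathbb R^d$ put
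$$\Lambda_{k,l}(u;\vartheta,\kappa)=\int\kappa_l\big(K_k(s;R)^\top u\big)ds,\qquad \mathsf H_{k,r}(u;\vartheta,\kappa)=H_r\big(u^\top\xi_k(\vartheta);\Lambda_{k,2},\dots,\Lambda_{k,r}\big).$$
The function $\mathsf H_{k,r}$ is a homogeneous polynomial of degree $r$ in $u$, and it is affine in $\kappa_r$. We define $\check\kappa_2,\dots,\check\kappa_p$ successively by the finite linear systems
$$\sum_k\mathsf H_{k,r}(\,\cdot\,;\check\vartheta,\check\kappa)=0,\qquad r=2,\dots,p. \tag{2.5}$$
They estimate the cumulants of the noise,
$$\kappa^0_l(u)=\mathbb 1_{\{l=2\}}u^\top\Sigma u+\int(u^\top x)^l\nu(dx).$$
The choice $g_k^j=\sum_ra_r\mathsf H_{k,r}(e_j;\check\vartheta,\check\kappa)$ defines $\widehat Q^P$.

## 3 Asymptotic theory with asynchronous high-frequency observations

### 3.1 High-frequency framework

**Assumption 3.** One of the following holds.

- **(S)** The successive points of each $\mathcal T^i$, continued by $T$, are $(\mathcal F_t)$-stopping times.
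- **(I)** The design is independent of $Y$.
- **(A)** The design is arbitrary and $T\Delta\to0$.

Under (S), a report may be triggered by a level crossing, by a jump, or by the unobserved past of other nodes. The rule may change over time, and $\Delta$ acts as a time-out.

Put $\varepsilon=\Delta+1/T$ under (S) or (I), and $\varepsilon=T\Delta+1/T$ under (A). We take $n=\lceil T\log(1/\varepsilon)\rceil$, so that
$$h\to0\qquad\text{and}\qquad h^{-a}\varepsilon\to0\quad\text{for every }a>0. \tag{3.1}$$

The following condition is used only for the polynomial filter.

**Assumption 4.** For some $a>0$, $\int_{|x|>1}e^{a|x|}\nu(dx)<\infty$.

It holds for compound Poisson noise with Gaussian jumps, and for normal inverse Gaussian, variance gamma and exponentially tempered stable jump parts.

### 3.2 Asymptotic convergence of the estimators

For a square-integrable $(\mathcal F_t)$-Lévy martingale $G$ in $\mathbb R^d$, put
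$$\mathcal Z_T(G)=-T^{-1/2}\int_0^TdG_t\,X_{t-}^\top\,\Gamma^{-1}.$$
Lemma A.1 shows that
$$\mathrm{vec}\,\mathcal Z_T(G)\xrightarrow{\rm st}\mathcal N\big(0,\Gamma^{-1}\otimes\mathrm{Cov}(G_1)\big). \tag{3.2}$$

**Lemma 3.1 (Unfiltered estimator).** *Under Assumptions 1–3, $\check\vartheta-\vartheta_0=O_{\mathbb P}(T^{-1/2})$ and $\sqrt T(\check Q-Q)=\mathcal Z_T(M)+o_{\mathbb P}(1)$.*

*Proof.* See Appendix B.

The filters replace $M$ by its Brownian part.

**Theorem 3.2 (Stopping times).** *Suppose that Assumptions 1, 2 and 4 and condition (S) hold.*

*(i) For each polynomial $P$ as in Section 2.4,*
$$\sqrt T(\widehat Q^P-Q)=\mathcal Z_T(M^P)+o_{\mathbb P}(1),\qquad M^{P,j}_t=W^j_t+\int_0^t\!\!\int P(x_j)\,\widetilde\Pi(ds,dx).$$

*(ii) There are polynomials $P_N$, depending only on $d$ and the sequences $(T_N)$ and $(\Delta_N)$, such that $\widehat Q=\widehat Q^{P_N}$ satisfies*
$$\sqrt T(\widehat Q-Q)=\mathcal Z_T(W)+o_{\mathbb P}(1),\qquad \sqrt T\,\mathrm{vec}(\widehat Q-Q)\xrightarrow{\rm st}\mathcal N(0,\Gamma^{-1}\otimes\Sigma). \tag{3.3}$$

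*Proof.* See Appendix C.

**Theorem 3.3 (Independent or arbitrary times).** *Under Assumptions 1 and 2 and either (I) or (A), the estimator $\widehat Q=\widehat Q^f$ satisfies (3.3).*

*Proof.* See Appendix D.

The grids of [6] satisfy both (I) and (A).

### 3.3 Graph parameters and driftless noise

Let $\widehat Q$ be the estimator of Theorem 3.2(ii) or Theorem 3.3. Put
$$\widehat\Sigma=T^{-1}\sum_kf(\xi_k(\check\vartheta))f(\xi_k(\check\vartheta))^\top,\qquad \widehat{\mathcal I}=\widehat\Gamma\otimes\widehat\Sigma^{-1}.$$

**Corollary 3.4.** *Suppose that the assumptions of either theorem hold and that $\mathrm{vec}\,Q=\mathcal D\theta$. Then $\widehat\theta=(\mathcal D^\top\widehat{\mathcal I}\mathcal D)^{-1}\mathcal D^\top\widehat{\mathcal I}\,\mathrm{vec}\,\widehat Q$ satisfies*
$$\sqrt T(\widehat\theta-\theta)\xrightarrow{\rm st}\mathcal N\Big(0,\big(\mathcal D^\top(\Gamma\otimes\Sigma^{-1})\mathcal D\big)^{-1}\Big).$$

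*Proof.* See Appendix D.

By the Gauss–Markov theorem, this covariance is no larger than that obtained from any fixed left inverse of $\mathcal D$, such as the one used in [6].

The limiting covariance in [6] is $(\Gamma+\mu\mu^\top)^{-1}\otimes\Sigma$, which agrees with (3.3) for a centred process. For $\mu\ne0$ it exploits the knowledge that the noise is driftless. Such knowledge can also be used with asynchronous data. Let $\phi$ be smooth and odd, with $\phi(x)=x$ on $[-\frac12,\frac12]$ and support in $[-1,1]$.

**Proposition 3.5.** *Let Assumptions 1 and 2 hold with a deterministic design. Suppose that each $L^j$ is the independent sum of $W^j$, a symmetric pure-jump Lévy process (possibly zero), and a compound Poisson process with jump law $F_j$. Suppose that $v_j\to0$, $T\Delta/v_j^2\to0$ and $F_j((-2v_j,2v_j))=O(1/T)$.*

*Let $\widehat C^j$ be the sum of $v_j\phi(y/v_j)$ over the increments $y$ of $Y^j$ along $\mathcal T^j$. Put $\bar z=T^{-1}\int_0^Tz_t\,dt$ and*
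$$\widehat Q^\circ=\big(\widehat Q^f\widehat\Gamma-T^{-1}\widehat C\bar z^\top\big)\big(\widehat\Gamma+\bar z\bar z^\top\big)^{-1}.$$
*Then $\sqrt T\,\mathrm{vec}(\widehat Q^\circ-Q)\xrightarrow{\rm st}\mathcal N\big(0,(\Gamma+\mu\mu^\top)^{-1}\otimes\Sigma\big)$.*

*Proof.* See Appendix D.

## 4 Efficiency and the cost of anticipation

Fix a model satisfying Assumption 1. For $\Theta\in\mathbb R^{d\times d}$, replace $Q$ by $Q_\Theta=Q+\Theta/\sqrt T$, keeping $\mu$, $\Sigma$, $\nu$ and the law of $Y_0$ fixed. An estimator $\widetilde Q$ is *regular* over a class of designs if $\sqrt T(\widetilde Q-Q_\Theta)$ converges in law under $Q_\Theta$, with the same limit for every $\Theta$ and every sequence of designs in the class.

**Proposition 4.1.** *The estimators of Theorems 3.2(ii) and 3.3 are regular over their respective classes of designs. The limit law of any regular estimator, even one using the continuous record, is a convolution of $\mathcal N(0,\Gamma^{-1}\otimes\Sigma)$ with another law.*

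*Proof.* See Appendix E.

**Theorem 4.2.** *An estimator which is regular over all designs satisfying Assumption 2 exists if and only if $T\Delta\to0$. Moreover, if $T\Delta\to\infty$, then for every estimator $\widetilde Q$ and every $\Theta\ne0$,*
$$\liminf_{N\to\infty}\ \max_{Q'\in\{Q,Q_\Theta\}}\ \sup_{\rm designs}\ \mathbb P_{Q'}\big(\sqrt T|\widetilde Q-Q'|\ge|\Theta|/2\big)\ge\tfrac12.$$

*Proof.* See Appendix E.

Since $\Theta$ is arbitrary, the rate $\sqrt T$ is itself lost when $T\Delta\to\infty$. This happens even for Brownian noise with known $\mu$ and $\Sigma$. By Theorem 3.2, the loss is due to anticipation alone.

## 5 Conclusion

Asynchronous and event-triggered reporting costs nothing asymptotically when the gaps vanish, the reporting rule does not look ahead, and the jumps have an exponential moment. If the rule may look ahead, the exact requirement is $T\Delta\to0$.

Two questions remain. The sequence $P_N$ comes from a diagonal argument, and we give no finite-sample rule for choosing it, although Theorem 3.2(i) gives the covariance for every fixed $P$. We also do not know whether efficiency under (S) needs more than second moments. By Lemma 3.1, the rate $\sqrt T$ does not.

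## Appendix A. Technical results

Assumptions 1 and 2 are in force. We take $N$ so large that $h\le1\le T$ and $\Delta/h$ is small. Constants $C$ do not depend on $N$, $k$, $t$ or the design. Write
$$\xi_k=\xi_k(\vartheta_0),\qquad V(t)=\sup_{s\ge0}e^{-|s-t|}(1+|Y_s|),\qquad V_k=V(s_k).$$

We use the following consequence of Kunita's inequalities [3, Section 4.4]. If $q\ge2$, $L_1\in L^q$, and $u$ is predictable with a deterministic bound $|u_s|\le w(s)$, then
$$\mathbb E\sup_t\Big|\int_0^tu_s\,dM_s\Big|^q\le C\Big\{\Big(\int w^2\Big)^{q/2}+\int w^q\Big\}. \tag{A.1}$$

### A.1 The continuous-time process

**Lemma A.1.**

*(i) If $Y_0,L_1\in L^q$ with $q\ge2$, then $\sup_t\|V(t)\|_q<\infty$. The family $(V(t)^2)_t$ is uniformly integrable, also when $Q$ ranges over a small neighbourhood with $\mu$ fixed.*

*(ii) For $\delta\le1$, $\big\|\sup_{|s-t|\le\delta}|Y_s-Y_t|\big\|_2\le C\sqrt\delta$.*

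*(iii) In probability, $T^{-1}\int_0^TX_t\,dt\to0$ and $T^{-1}\int_0^TX_tX_t^\top dt\to\Gamma$. Moreover, (3.2) holds.*

*Proof.* The formula $X_t=e^{-Qt}X_0+\int_0^te^{-Q(t-s)}dM_s$ and (A.1) bound $\sup_t\|X_t\|_q$. Equation (2.1) and (A.1) then give (ii) and bound the suprema over unit intervals. Summing over these intervals bounds $\|V(t)\|_q$.

Split $X$ linearly into two OU processes. The first starts at $X_0\mathbb 1\{|X_0|\le a\}$ and is driven by $W$ and the compensated jumps of size at most $a$. Its weighted supremum is bounded in $L^4$, uniformly in $t$. That of the second tends to zero in $L^2$ as $a\to\infty$, uniformly in $t$. Both bounds are locally uniform in $Q$. This proves (i).

Next, $Q\int_0^TX_t\,dt=X_0-X_T+M_T$. With $\Gamma_T=T^{-1}\int_0^TXX^\top dt$, Itô's formula gives
$$T(Q\Gamma_T+\Gamma_TQ^\top)=[M]_T+X_0X_0^\top-X_TX_T^\top+\int_0^T(X_-\,dM^\top+dM\,X_-^\top).$$
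The right side is $[M]_T+O_{\mathbb P}(\sqrt T)$, and $[M]_T/T\to\mathrm{Cov}(L_1)$. Inverting the Lyapunov operator gives $\Gamma_T\to\Gamma$.

The predictable bracket of $\mathrm{vec}\,\mathcal Z_T(G)$ therefore converges to the covariance in (3.2). Lindeberg's condition follows from the uniform integrability of $|X_t|^2$ and from $G_1\in L^2$. These two facts give convergence in law, by the martingale central limit theorem [14, Section VIII.3]. After discarding $[0,t]$, the same argument applies conditionally on any non-null event of $\mathcal F_t$. As $\mathcal Z_T(G)$ is $\bigvee_t\mathcal F_t$-measurable, the convergence is stable. ∎

### A.2 Bounds valid for every design

Put $\zeta_k=\int_{I_k}z_s^+ds$ and $\widehat S=T^{-1}\sum_k\zeta_k(B_k^+)^\top$.

**Lemma A.2.** *We have $|B_k|+|\xi_k|+|\zeta_k|/h\le CV_k$ and*
$$\|B_k-Y_{s_k}\|_2+\|\xi_k-\Delta_kM\|_2\le C\sqrt\Delta. \tag{A.2}$$
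*For $|\vartheta|,|\vartheta'|\le1/h$,*
$$|\xi_k(\vartheta)-\xi_k(\vartheta')+(\vartheta-\vartheta')\zeta_k|\le C\Delta V_k|\vartheta-\vartheta'|. \tag{A.3}$$
*In probability, $\bar B\to\mu$, $\widehat\Gamma\to\Gamma$, and $\widehat S$ tends to an invertible matrix. Uniformly in $|\vartheta|\le1/h$,*
$$T^{-1}\sum_k(\xi_k(\vartheta)-\xi_k)(B_k-\bar B)^\top=(R-Q)\Gamma+o_{\mathbb P}(1)|\vartheta-\vartheta_0|. \tag{A.4}$$

*Proof.* We have $V(s)\le eV(t)$ for $|s-t|\le1$. For the norm $\sup_t|y_t|/V(t)$, the operator $y\mapsto\big(\int_t^{\tau_i(t)}(Ry_s)^ids\big)_{i}$ therefore has norm at most $e\Delta|R|\le\frac12$. Applying this to (2.2), and to the difference of two such equations, gives
$$|\widehat Y_t(\vartheta)|\le CV(t),\qquad|\widehat Y_t(\vartheta)-z_t|\le C\Delta|\vartheta|V(t),$$
$$|\widehat Y_t(\vartheta)-\widehat Y_t(\vartheta')|\le C\Delta|\vartheta-\vartheta'|V(t).$$
The pathwise bounds and (A.3) follow from the definition of $\xi_k(\vartheta)$.

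With $\mathcal E_t=\widehat Y_t(\vartheta_0)-Y_t$, we have
$$\xi_k=\Delta_kM+\Delta_k\mathcal E+Q\int_{I_k}\mathcal E_t\,dt. \tag{A.5}$$
Lemma A.1(ii) bounds $\|z_t-Y_t\|_2$, $\|\mathcal E_t\|_2$ and $\|B_k-Y_{s_k}\|_2$ by $C\sqrt\Delta$. This proves (A.2).

Also $\|B_k-Y_t\|_2\le C\sqrt h$ for $t\in I_k$. By Cauchy–Schwarz and Lemma A.1(iii), $\bar B\to\mu$, $\widehat\Gamma\to\Gamma$ and
$$\widehat S\to\begin{pmatrix}1&\mu^\top\\ \mu&\Gamma+\mu\mu^\top\end{pmatrix},\qquad T^{-1}\sum_k\zeta_k(B_k-\bar B)^\top\to\begin{pmatrix}0\\ \Gamma\end{pmatrix}.$$
Together with (A.3) and $\Delta/h\to0$, this gives (A.4). ∎

### A.3 The predictable representation

Let $w_k(s)$ equal $0$ for $s\le s_k$, equal $e^{-(s-s_k)/\Delta}+\Delta$ on $I_k$, and equal $e^{-(s-s_{k+1})/\Delta}$ for $s>s_{k+1}$. Then
$$0\le w_k\le2,\qquad\int_{s_{k+l}}^\infty w_k\le3\Delta e^{-l}\quad(l\ge0). \tag{A.6}$$

**Lemma A.3.** *For $|R-Q|\le1$,*
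$$|K_k(s;R)-\mathbb 1_{I_k}(s)I|\le Cw_k(s),\qquad|K_k(s;R)-K_k(s;Q)|\le C|R-Q|\,w_k(s). \tag{A.7}$$
*Under (S), the process $K_k(\cdot\,;Q)$ is predictable and*
$$\xi_k=\int_{s_k}^TK_k(s;Q)\,dM_s. \tag{A.8}$$

*Proof.* Let $R$ be complex with $|R-Q|\le2$. Between observations, $\partial_sU=UR$. Column $i$ of $U$ is set to zero just after each point of $\mathcal T^i\cap(t,T]$. Integrating each column from its last reset, or from $t$ if there was none, gives
$$|U(t,s)|\le\sqrt d\,\mathbb 1\{s\le t+\Delta\}+|R|\int_{s-\Delta}^s|U(t,r)|\,dr.$$
The finite number $m=\sup_se^{(s-t)/\Delta}|U(t,s)|$ thus satisfies $m\le e\sqrt d+(e-1)|R|\Delta m$. Hence $|U(t,s)|\le Ce^{-(s-t)/\Delta}$. This proves the first bound in (A.7) on the complex ball. The kernel is holomorphic in $R$, so Cauchy's estimate gives the second.

Under (S), the process $s\mapsto U(t,s;Q)$ is adapted and left-continuous. Let $t_1$ be the first observation time after $t$. The value of the reconstruction just before $t_1$ is $Y_{t_1}+D_1\mathcal E_{t_1}$. Therefore
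$$\mathcal E_t=e^{Q(t_1-t)}(X_{t_1}+D_1\mathcal E_{t_1})-X_t=\int_t^{t_1}e^{Q(s-t)}dM_s+e^{Q(t_1-t)}D_1\mathcal E_{t_1}.$$
Iterate this identity over the successive observation times. The matrix multiplying the integral over $(t_l,t_{l+1}]$ is $\mathcal F_{t_l}$-measurable, so it can be moved inside that integral. Since $\mathcal E_T=0$,
$$\mathcal E_t=\int_t^TU(t,s;Q)\,dM_s.$$
Now (A.8) follows from (A.5) and the stochastic Fubini theorem for bounded integrands. ∎

### A.4 Two lemmas on sums

The first is a simple form of McLeish's mixingale bound [18].

**Lemma A.4.** *Let $\rho_k\in L^2(\mathcal F_T)$ satisfy $\mathbb E[\rho_k\mid\mathcal F_{s_k}]=0$. Suppose that, for each $l\ge0$, $\rho_k$ is within $c_l$ in $L^2$ of an $\mathcal F_{s_{k+l}}$-measurable variable. Then $\|\sum_k\rho_k\|_2\le\sqrt n\sum_lc_l$.*

*Proof.* Write $\rho_k=\sum_{l\ge0}\big(\mathbb E[\rho_k\mid\mathcal F_{s_{k+l+1}}]-\mathbb E[\rho_k\mid\mathcal F_{s_{k+l}}]\big)$. For fixed $l$, the terms have norm at most $c_l$ and are orthogonal in $k$. ∎

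**Lemma A.5.** *Let $G$ be $M$, $W$ or, under Assumption 4, $M^P$. Let $g^0_k=\varphi_N(\Delta_kM)$ satisfy $\|g_k^0-\Delta_kG\|_2^2=o(h)$. Let $B'_k$ be $\mathcal F_{s_k}$-measurable, with $\|B_k'-Y_{s_k}\|_2\le C\sqrt\Delta$ and average $\bar B'$. Then*
$$\sum_kg_k^0(B_k'-\bar B')^\top=\int_0^TdG\,X_-^\top+o_{\mathbb P}(\sqrt T).$$

*Proof.* The $g_k^0$ have a common mean, and subtracting it does not change the sum. So we may assume that they are centred. Write the sum as
$$\sum_k\Delta_kG\,(B_k'-\mu)^\top+\sum_k(g_k^0-\Delta_kG)(B_k'-\mu)^\top-\Big(\sum_kg_k^0\Big)(\bar B'-\mu)^\top.$$
The first term differs from the integral by $O(\sqrt{Th})$ in $L^2$. The second has orthogonal summands and second moment $o(T)$. The third is $O_{\mathbb P}(\sqrt T)\,o_{\mathbb P}(1)$. ∎

## Appendix B. Proof for the unfiltered estimator

Our bounds are uniform over deterministic designs, and these satisfy (S). Under (I), we therefore condition on the design and treat it as deterministic, here and in Appendix D.

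*Proof of Lemma 3.1.* Under (S), $B_k$ is $\mathcal F_{s_k}$-measurable. By (A.6)–(A.8) and the conditional Itô isometry, Lemma A.4 applies to $\rho_k=(\xi_k-\Delta_kM)(B_k^+)^\top$ with $c_l=C(\Delta e^{-l})^{1/2}$. Since $n\Delta=o(T)$, we obtain, with $B_k'=B_k$,
$$\sum_k\xi_k(B_k^+)^\top=\sum_k\Delta_kM\,(B_k'^{\,+})^\top+o_{\mathbb P}(\sqrt T). \tag{B.1}$$
Under (A), the same holds with $B_k'=Y_{s_k}$. Indeed, (A.2) bounds the error in $L^1$ by $Cn\sqrt\Delta=C\sqrt T\,\sqrt{T\Delta}/h=o(\sqrt T)$. In either case $F(\vartheta_0)=O_{\mathbb P}(T^{-1/2})$.

By (A.3), the map $\Psi(\vartheta)=\vartheta+F(\vartheta)\widehat S^{-1}$ has Lipschitz constant $O_{\mathbb P}(\Delta/h)$ on $\{|\vartheta|\le1/h\}$. With probability tending to one, this constant is at most $\frac12$, and $\Psi$ preserves the ball of radius $2|F(\vartheta_0)\widehat S^{-1}|$ about $\vartheta_0$. The root then exists, is unique, and lies in that ball. This proves the rate.

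At the root, $\sum_k\xi_k(\check\vartheta)(B_k-\bar B)^\top=0$. By (B.1) and Lemma A.5,
$$\sum_k\xi_k(B_k-\bar B)^\top=\int_0^TdM\,X_-^\top+o_{\mathbb P}(\sqrt T).$$
The expansion of $\check Q$ now follows from (A.4). ∎

By (2.3) and Lemma 3.1, a filtered estimator satisfies $\sqrt T(\widehat Q-Q)=\mathcal Z_T(G)+o_{\mathbb P}(1)$ as soon as
$$T^{-1}\sum_kg_k(B_k-\bar B)^\top=T^{-1}\int_0^TdG\,X_-^\top+(\check Q-Q)\Gamma+o_{\mathbb P}(T^{-1/2}). \tag{B.2}$$

## Appendix C. Proofs for stopping times

Let $\mathcal M_c$ be the class of models with $|Y_0|\le c$ and
$$|\vartheta_0|+|\Sigma|+|\Sigma^{-1}|\le c,\qquad|e^{-Qt}|\le ce^{-t/c}\ \ (t\ge0),\qquad\int|x|^2e^{|x|/c}\nu(dx)\le c.$$
On this class, $|\mu|$, $|\Gamma^{-1}|$ and each moment of $V(t)$ and $L_1$ are bounded, and $[M]_T/T$ has variance $O(1/T)$. The moment bounds and remainder estimates of Appendices A and B are therefore uniform over $\mathcal M_c$ and over designs satisfying (S). In C.1 and C.2 all constants depend only on $d$, $c$ and $P$, so the same uniformity holds there.

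### C.1 Polynomial martingales

**Lemma C.1.** *Let $(u_t)$ be bounded and predictable. For $r\ge1$, the process*
$$\mathsf h_r(t)=H_r\Big(\int_0^tu_s^\top dM_s;\ \int_0^t\kappa_2^0(u_s)ds,\dots,\int_0^t\kappa_r^0(u_s)ds\Big)$$
*is a martingale starting at zero. If $u$ is constant, $|u|\le1$ and $2\le r\le p$, then*
$$\|\mathsf h_r(h)\|_2^2\le Ch,\qquad\Big\|\mathsf h_r(h)-\int_0^h\!\!\int(u^\top x)^r\,\widetilde\Pi(dt,dx)\Big\|_2^2\le Ch^2. \tag{C.1}$$

*Proof.* From (2.4),
$$\partial_xH_r=rH_{r-1},\qquad\partial_{\lambda_l}H_r=-\binom rlH_{r-l},\qquad H_r(x+y;\lambda)=\sum_{l=0}^r\binom rly^lH_{r-l}(x;\lambda). \tag{C.2}$$
With $\mathsf h_0=1$, Itô's formula therefore gives
$$d\mathsf h_r(t)=r\,\mathsf h_{r-1}(t-)\,u_t^\top dM_t+\sum_{l=2}^r\binom rl\mathsf h_{r-l}(t-)\int(u_t^\top x)^l\,\widetilde\Pi(dt,dx).$$
All moments are finite by (A.1), so these integrals are martingales. The isometry and induction give $\mathbb E\,\mathsf h_r(t)^2\le Ct$ for $t\le1$ and $1\le r\le p$. At time $h$, every term except the one with $l=r$ then has second moment $O(h^2)$. ∎

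### C.2 Proof of Theorem 3.2(i)

We first work on $\mathcal M_c$. Throughout, $|u|\le1$.

**Step 1: the true parameters.** Write
$$\mathsf H_{k,r}(u)=\mathsf H_{k,r}(u;\vartheta_0,\kappa^0),\qquad\mathsf H^0_{k,r}(u)=H_r\big(u^\top\Delta_kM;h\kappa^0_2(u),\dots,h\kappa_r^0(u)\big).$$
Apply Lemma C.1 to $u_s=K_k(s;Q)^\top u$ and to $u_s=\mathbb 1_{I_k}(s)u$. By (A.8), both variables have conditional mean zero given $\mathcal F_{s_k}$.

By (A.1), (A.6) and (A.7), their first arguments differ by at most $C\Delta^{1/4}$ in $L^4$. Their other arguments differ by at most $C\Delta$. For $l\ge1$, stop the integrals defining $\mathsf H_{k,r}(u)$ at $s_{k+l}$. This changes the first argument by at most $C(\Delta e^{-l})^{1/4}$ in $L^4$, and the others by at most $C\Delta e^{-l}$.

All these arguments, and $B_k$, have bounded moments of each order. By the mean value theorem and Hölder's inequality, Lemma A.4 applies with $c_l=C(\Delta e^{-l})^{1/4}$. Using (3.1),
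$$\Big\|\sum_k\big(\mathsf H_{k,r}(u)-\mathsf H_{k,r}^0(u)\big)B_k^+\Big\|_2\le C\sqrt n\,\Delta^{1/4}=o(\sqrt T). \tag{C.3}$$
With (C.1), this gives
$$\sum_k\mathsf H_{k,r}(u)=O_{\mathbb P}(\sqrt T). \tag{C.4}$$

Let $g_k^*$ have coordinates $\sum_ra_r\mathsf H_{k,r}(e_j)$, and define $g_k^0$ likewise from $\mathsf H^0_{k,r}$. By (C.1), $\|g_k^0-\Delta_kM^P\|_2^2\le Ch^2$. Hence (C.3) and Lemma A.5 give
$$\sum_kg_k^*(B_k-\bar B)^\top=\int_0^TdM^P\,X_-^\top+o_{\mathbb P}(\sqrt T). \tag{C.5}$$

**Step 2: dependence on the parameters.** Let $2\le r\le p$, and suppose that
$$\eta=|\vartheta-\vartheta_0|+\sum_{l=2}^r|\kappa_l-\kappa_l^0|\le1,$$
where a polynomial is normed by its supremum on the unit ball. By (A.3), $|\xi_k(\vartheta)-\xi_k|\le ChV_k\eta$. By (A.6) and (A.7), for $l\le r$,
$$\Lambda_{k,l}(u;\vartheta,\kappa)-\Lambda_{k,l}(u;\vartheta_0,\kappa^0)=h(\kappa_l-\kappa_l^0)(u)+O(\Delta\eta),$$
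and both terms on the left are $O(h)$.

By (C.2), $\partial_{\lambda_r}H_r=-1$. Every other first derivative of $H_r$ is a multiple of some $H_m$ with $1\le m<r$, and these polynomials vanish at the origin. On the segment joining the two sets of arguments, they are thus bounded by $C(|\xi_k|+h)V_k^{p-1}$. Consequently,
$$\big|\mathsf H_{k,r}(u;\vartheta,\kappa)-\mathsf H_{k,r}(u)+h(\kappa_r-\kappa_r^0)(u)\big|\le h\eta\,\omega_k, \tag{C.6}$$
where $\omega_k=C\Delta/h+C(|\xi_k|+h)V_k^p$. Since $\|\xi_k\|_4\le Ch^{1/4}$, we have $\max_k\|\omega_k\|_2\to0$. The bound (C.6) is pathwise, so it applies to estimated parameters.

**Step 3: the cumulants.** We show by induction on $r$ that $\check\kappa_r-\kappa^0_r=O_{\mathbb P}(T^{-1/2})$. Consider the affine map
$$\kappa_r\mapsto T^{-1}\sum_k\mathsf H_{k,r}(\,\cdot\,;\check\vartheta,\check\kappa_2,\dots,\check\kappa_{r-1},\kappa_r).$$
When $|\check\vartheta-\vartheta_0|\le1$, its linear part is $-\mathrm{Id}+O(\Delta/h)$ by (A.6) and (A.7). Its value at $\kappa_r^0$ is $O_{\mathbb P}(T^{-1/2})$ at each fixed $u$, by (C.4), (C.6), Lemma 3.1 and the induction hypothesis. The space of polynomials is finite-dimensional, so this bound holds in norm. Hence (2.5) has a unique solution with probability tending to one, and it has the stated rate.

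**Step 4: conclusion.** Insert $(\check\vartheta,\check\kappa)$ in (C.6), multiply by $(B_k-\bar B)^\top/T$, and sum over $k$. The term $h(\check\kappa_r-\kappa_r^0)(u)$ does not depend on $k$, so it contributes exactly zero. The remainder is $o_{\mathbb P}(T^{-1/2})$. For $r=1$, (A.4) shows that using $\check\vartheta$ contributes $(\check Q-Q)\Gamma+o_{\mathbb P}(T^{-1/2})$.

Together with (C.5), this proves (B.2) with $G=M^P$, uniformly over $\mathcal M_c$ and the designs. A general model belongs to $\mathcal M_c$ after conditioning on $\{|Y_0|\le c\}\in\mathcal F_0$, for all large $c$. Letting $c\to\infty$ completes the proof. ∎

### C.3 Proof of Theorem 3.2(ii)

For each integer $m\ge1$, the functions $x^re^{-|x|/m}$, $r\ge0$, span a dense subspace of $C_0(\mathbb R)$. To recall this classical fact, suppose that a finite signed measure $\sigma$ annihilates them. The Fourier transform of $e^{-|x|/m}\sigma(dx)$ is analytic in a strip and has all derivatives zero at the origin, so $\sigma=0$.

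Approximate the tent function $(1-m|x|)_+$ within $e^{|x|/m}/(2m)$ by a polynomial, and then adjust the constant term. This gives a polynomial $q_m$ with
$$q_m(0)=1,\qquad|q_m(x)|\le(1-m|x|)_++m^{-1}e^{|x|/m}.$$
Put $P^{(m)}(x)=xq_m(x)$. Then $P^{(m)}\to0$ pointwise and $P^{(m)}(x)^2\le4x^2e^{2|x|/m}$. By the isometry, Assumption 4 and dominated convergence,
$$\sup_T\big\|\mathcal Z_T(M^{P^{(m)}})-\mathcal Z_T(W)\big\|_2^2\le C\sum_j\int P^{(m)}(x_j)^2\nu(dx)\longrightarrow0\quad(m\to\infty). \tag{C.7}$$

Define
$$\alpha_N(m)=\sup\mathbb E\Big[1\wedge\big|\sqrt T(\widehat Q^{P^{(m)}}-Q)-\mathcal Z_T(M^{P^{(m)}})\big|\Big],$$
where the supremum is over $\mathcal M_m$ and all designs satisfying Assumption 2 and (S). By C.2, $\alpha_N(m)\to0$ for each $m$. Hence there is a sequence $m_N\to\infty$ with $\alpha_N(m_N)\to0$. It depends only on $d$, $(T_N)$ and $(\Delta_N)$.

Take $P_N=P^{(m_N)}$. Conditioned on $\{|Y_0|\le m_N\}$, a given model lies in $\mathcal M_{m_N}$ for large $N$. This event has probability tending to one. So (C.7) and (3.2) give (3.3). ∎

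## Appendix D. Proofs for the bounded filter

**Lemma D.1.** *Let $\varphi$ and its first two derivatives be bounded, with $\varphi(0)=0$ and $\varphi'(0)=1$. As $v\to0$ and $\delta/v^2\to0$,*
$$\|v\varphi(M^j_\delta/v)-W_\delta^j\|_2^2=o(\delta).$$
*The same holds with $L$ in place of $M$.*

*Proof.* The difference is at most $C(|J_\delta|\wedge v)+C|W_\delta|^2/v$. The last term has second moment $O(\delta^2/v^2)$. Splitting $J$ at a fixed jump size $a>0$ gives
$$\mathbb E(|J_\delta|\wedge v)^2\le2\delta\int_{|x|\le a}|x|^2\nu(dx)+C_a(\delta^2+v^2\delta),$$
because the compensated large jumps contribute $O(\delta)$ outside an event of probability $O(\delta)$. Divide by $\delta$, take the limit, and let $a\to0$. Replacing $M$ by $L$ changes the difference by $O(\delta)$. ∎

*Proof of Theorem 3.3.* We first show that
$$\sum_kf(\xi_k)(B_k-\bar B)^\top=\int_0^TdW\,X^\top+o_{\mathbb P}(\sqrt T). \tag{D.1}$$
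By Lemma D.1, Lemma A.5 applies to $g_k^0=f(\Delta_kM)$ with $G=W$.

Under (A), replace $\xi_k$ by $\Delta_kM$ and $B_k$ by $Y_{s_k}$, also in $\bar B$. By (A.2), the $L^1$ error is at most $Cn\sqrt\Delta=o(\sqrt T)$. This proves (D.1).

Under (I), the kernels are deterministic. By (A.8), $r_k=f(\xi_k)-f(\Delta_kM)$ is independent of $\mathcal F_{s_k}$, and $\|r_k\|_2\le C\sqrt\Delta$. Write
$$\sum_kr_k(B_k-\bar B)^\top=\sum_k(r_k-\mathbb Er_k)(B_k-\mu)^\top+\sum_k(\mathbb Er_k)(B_k-\mu)^\top-\Big(\sum_kr_k\Big)(\bar B-\mu)^\top.$$
Stopping (A.8) at $s_{k+l}$ shows that Lemma A.4 applies to the first sum, with $c_l=C(\Delta e^{-l})^{1/2}$. That sum is thus $O_{\mathbb P}(\sqrt{n\Delta})$.

Since $\mathbb E[X_t\mid\mathcal F_s]=e^{-Q(t-s)}X_s$ for $s\le t$, the moments $\mathbb EX_tX_s^\top$ decay exponentially in $t-s$. For deterministic $|c_k|\le1$, this gives
$$\Big\|\sum_kc_k(B_k-\mu)\Big\|_2\le C\sqrt{n/h}=C\sqrt T/h.$$
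In particular $\bar B-\mu=O_{\mathbb P}(T^{-1/2})$, and the other two terms are $O_{\mathbb P}(\sqrt{T\Delta}/h)$. By (3.1), all three terms are $o_{\mathbb P}(\sqrt T)$. Lemma A.5 with $B'_k=B_k$ now gives (D.1).

It remains to insert $\check\vartheta$. Let $\eta=|\check\vartheta-\vartheta_0|$ and $\delta_k=\xi_k(\check\vartheta)-\xi_k$, so that $|\delta_k|\le ChV_k\eta$. Since $|f'(x)-1|\le1\wedge(|x|/v)$, on $\{\eta\le1\}$ we have
$$|f(\xi_k+\delta_k)-f(\xi_k)-\delta_k|\le Ch\eta V_k\omega_k,\qquad\omega_k=1\wedge\frac{|\xi_k|+hV_k}{v}.$$
Here $\|\omega_k\|_2\le Ch^{1/4}$, so uniform integrability gives $\max_k\mathbb E[V_k^2\omega_k]\to0$. Together with (A.4) and (D.1), this proves (B.2) with $G=W$. ∎

*Proof of Corollary 3.4.* For every design, Lemma D.1, (A.2) and the bound on $\delta_k$ give $T^{-1}\sum_k|f(\xi_k(\check\vartheta))-\Delta_kW|^2\to0$ in probability. Hence $\widehat\Sigma\to\Sigma$. The result follows from (3.3) and Slutsky's lemma. ∎

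*Proof of Proposition 3.5.* Fix $j$, and write $v=v_j$ and $\phi_v=v\phi(\cdot/v)$. On a gap of length $\delta$, let $\lambda$ be the increment of $L^j$, and let $y$ be that of $-\int(QY)^jdt$. Then $\|y\|_2\le C\delta$ and
$$\mathbb E|\phi_v(\lambda+y)-\phi_v(\lambda)-y|\le C\,\mathbb E\big[|y|\,\mathbb 1\{|\lambda|+|y|>v/2\}\big]\le C\delta\sqrt\Delta/v.$$
These errors sum to $o(\sqrt T)$.

Given that the compound Poisson part does not jump, $\phi_v(\lambda)$ has mean zero by symmetry. Otherwise, $\phi_v(\lambda)\ne0$ requires at least two jumps, or one jump in $(-2v,2v)$, or one jump together with an increment of the remaining noise exceeding $v$ in size. Thus
$$|\mathbb E\phi_v(\lambda)|\le Cv\delta\,(\delta+1/T+\delta/v^2),$$
and these means sum to $o(1)$. Lemma D.1 and the independence of increments now yield
$$\widehat C=W_T-Q\int_0^TY_t\,dt+o_{\mathbb P}(\sqrt T).$$
Also $\bar z=T^{-1}\int_0^TY_t\,dt+O_{\mathbb P}(\sqrt\Delta)$, with $T\Delta\to0$. By Theorem 3.3,
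$$(\widehat Q^\circ-Q)(\widehat\Gamma+\bar z\bar z^\top)=(\widehat Q^f-Q)\widehat\Gamma-(T^{-1}\widehat C+Q\bar z)\bar z^\top=-T^{-1}\int_0^TdW\,Y^\top+o_{\mathbb P}(T^{-1/2}).$$
The argument for (3.2), with $Y$ in place of $X$, concludes the proof. ∎

## Appendix E. Proofs of optimality

Let $\mathbb P_\Theta$ be the law of $(X_t)_{t\le T}$ under $Q_\Theta$. We use Girsanov's theorem [14, Chapter III] in the following form. Consider two equations with the same initial law, the same additive noise law as $M$, and non-anticipative Lipschitz drifts whose difference (second minus first) is $y_t$. Their laws on $[0,T]$ are equivalent. Under the first law, the log-density of the second is
$$\int_0^Ty_t^\top\Sigma^{-1}dW_t-\frac12\int_0^Ty_t^\top\Sigma^{-1}y_t\,dt. \tag{E.1}$$

### E.1 Proof of Proposition 4.1

Take $y_t=-\Theta X_t/\sqrt T$ in (E.1). By Lemma A.1, the continuous experiment is locally asymptotically normal with information $\Gamma\otimes\Sigma^{-1}$. The second assertion is then Hájek's convolution theorem [13]. It also covers discrete data, because each of our classes contains deterministic designs.

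Given a design under $Q_\Theta$, change the measure by $d\mathbb P_0/d\mathbb P_\Theta$. This produces the model with matrix $Q$, and it preserves each of (S), (I) and (A). The expansion in (3.3) still holds, since its proof is uniform over designs and allows the probability space to depend on $N$.

The two sequences of measures are mutually contiguous. The limiting covariance between $\mathcal Z_T(W)$ and the log-likelihood ratio is $\Theta$. Le Cam's third lemma [24, Example 6.7] therefore shifts the Gaussian limit of $\sqrt T(\widehat Q-Q)$ by $\Theta$. This is regularity. ∎

### E.2 Proof of Theorem 4.2

Sufficiency is contained in Proposition 4.1. For necessity, fix $a>0$ and work along a subsequence on which $T\Delta\ge2a$. We construct two paths with different drifts whose coordinates cross so often that all observations can be placed at crossings.

**Step 1: an oscillating copy of $X$.** Divide $[0,T]$ into $\lceil T^2/a\rceil$ cells of equal length $\ell$. Then $2\ell\le\Delta$ and $T\ell\to a$. Let $\mathbf 1=(1,\dots,1)^\top$. On cell $l$ put
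$$\varphi_l(t)=\gamma_N\sqrt\ell\,\sin(2\pi t/\ell)\,\mathbf 1,\qquad\psi_l=\dot\varphi_l+Q\varphi_l,$$
and set both to zero elsewhere. Choose $\gamma_N>0$ so that $\int\psi_l^\top\Sigma^{-1}\psi_l=1$. Then $\gamma_N\to\gamma=(2\pi^2\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1/2}$.

The variables $\eta_l=\int\psi_l^\top\Sigma^{-1}dW$ are independent standard normals. They are also independent of the triple $(X_0,\,J,\,W-\sum_l\eta_l\int_0^\cdot\psi_l)$. With $\Phi$ the standard normal distribution function, put
$$\eta_l'=\Phi^{-1}\big((\Phi(\eta_l)+\tfrac12)\bmod1\big).$$
These are again independent standard normals, and $|\eta_l'-\eta_l|\ge\sqrt{2\pi}/2>1$.

It follows that $W^\circ=W+\sum_l(\eta'_l-\eta_l)\int_0^\cdot\psi_l$ is a Brownian motion with covariance $\Sigma$, independent of $(X_0,J)$. The process
$$X^\circ=X+\sum_l(\eta_l'-\eta_l)\varphi_l$$
solves $dX^\circ=-QX^\circ dt+dW^\circ+dJ$.

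**Step 2: a hidden change of drift.** Let $\mathrm{pr}$ be the projection onto the centred ball of radius
$$r=\gamma\sqrt a\Big/\Big(2\int_0^\infty|e^{-Qs}|\,ds\Big).$$
Define $X'=X^\circ+\alpha$ by the Lipschitz integral equation
$$\alpha_t=-T^{-1/2}\int_0^te^{-Q(t-s)}\,\mathrm{pr}(\Theta X_s')\,ds\qquad(t\le T-1),$$
and by $\alpha_t=(T-t)\alpha_{T-1}$ on $[T-1,T]$. For large $N$, $|\alpha_t|\le\frac12\gamma\sqrt{a/T}<\gamma_N\sqrt\ell$.

The difference $X'-X$ is continuous and vanishes at $0$ and $T$. Each of its coordinates has opposite signs at the quarter point and the three-quarter point of every cell. Let $\mathcal T^i$ consist of $0$, $T$, and the first zero of $(X'-X)^i$ between these two points in each cell. This design satisfies Assumption 2, and the paths $\mu+X$ and $\mu+X'$ give identical data.

**Step 3: comparison with $\mathbb P_\Theta$.** We have
$$dX'=-(QX'+\chi_t)\,dt+dW^\circ+dJ,\qquad\chi=-\dot\alpha-Q\alpha.$$
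Here $\chi$ is a bounded, non-anticipative, Lipschitz functional of $X'$. It equals $T^{-1/2}\mathrm{pr}(\Theta X'_t)$ for $t\le T-1$, and it is $O(T^{-1/2})$ afterwards. Let $\mathbb P'$ be the law of $X'$. By (E.1),
$$\mathrm{KL}(\mathbb P_\Theta\,\|\,\mathbb P')\le C|\Theta|^2\sup_t\mathbb E_\Theta\big[|X_t|^2\,\mathbb 1\{|X_t|>r/|\Theta|\}\big]+O(1/T).$$
Lemma A.1(i) and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ give
$$\limsup_N\mathrm{TV}(\mathbb P_\Theta,\mathbb P')\le|\Theta|\,\varpi\big(\sqrt a/|\Theta|\big), \tag{E.2}$$
where $\varpi$ does not depend on $a$ or $\Theta$, and $\varpi(x)\to0$ as $x\to\infty$.

Take the conditional law of the design given $X'$, and apply this Markov kernel to a path with law $\mathbb P_\Theta$. This defines an admissible design under $Q_\Theta$. The law of its data is within $\mathrm{TV}(\mathbb P_\Theta,\mathbb P')$ of the law of the data from Step 2 under $Q$.

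**Step 4: conclusion.** Suppose that $\widetilde Q$ is regular with limit law $\mathcal L$. Under the two designs just constructed, $\sqrt T(\widetilde Q-Q)$ converges to $\mathcal L$ and to its translate $\mathcal L_\Theta$, respectively. Total variation is lower semicontinuous under weak convergence, so the right side of (E.2) bounds $\mathrm{TV}(\mathcal L,\mathcal L_\Theta)$ for every $\Theta\ne0$. By the triangle inequality,
$$\mathrm{TV}(\mathcal L,\mathcal L_\Theta)\le m\,\mathrm{TV}(\mathcal L,\mathcal L_{\Theta/m})\le|\Theta|\,\varpi\big(m\sqrt a/|\Theta|\big)\longrightarrow0\quad(m\to\infty).$$
So $\mathcal L$ is translation invariant, which is impossible for a probability law.

Finally, suppose that $T\Delta\to\infty$, so that $a$ may be any positive number. The open balls of radius $|\Theta|/(2\sqrt T)$ about $Q$ and $Q_\Theta$ are disjoint. The two error probabilities therefore sum to at least $1-\mathrm{TV}(\mathbb P_\Theta,\mathbb P')$. Apply (E.2) and let $a\to\infty$. ∎

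## References

[1] Aït-Sahalia, Y. and Mykland, P. A. (2004). Estimators of diffusions with randomly spaced discrete observations: a general theory. *Ann. Statist.* 32.

[2] Amorino, C. and Gloter, A. (2020). Contrast function estimation for the drift parameter of ergodic jump diffusion process. *Scand. J. Stat.* 47. arXiv:1807.08965.

[3] Applebaum, D. (2009). *Lévy Processes and Stochastic Calculus*, 2nd ed. Cambridge University Press.

[4] Auroux, D. and Blum, J. (2005). Back and forth nudging algorithm for data assimilation problems. *C. R. Math. Acad. Sci. Paris* 340.

[5] Chen, J. and Veraart, A. E. D. (2026). Edge-indexed network time series with graph Ornstein–Uhlenbeck dynamics. arXiv:2605.15907.

[6] Courgeau, V. and Veraart, A. E. D. (2020). High-frequency estimation of the Lévy-driven Graph Ornstein–Uhlenbeck process. arXiv:2008.10930. The model originates in [8].

[7] Duffie, D. and Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica* 72.

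[8] Courgeau, V. and Veraart, A. E. D. (2020). Likelihood theory for the Graph Ornstein–Uhlenbeck process. arXiv:2005.12720.

[9] Gloter, A., Loukianova, D. and Mai, H. (2018). Jump filtering and efficient drift estimation for Lévy-driven SDEs. *Ann. Statist.* 46.

[10] Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.

[11] Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11.

[12] Hayden, K., Olson, E. and Titi, E. S. (2011). Discrete data assimilation in the Lorenz and 2D Navier–Stokes equations. *Physica D* 240.

[13] Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14.

[14] Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[15] Kessler, M. and Sørensen, M. (1999). Estimating equations based on eigenfunctions for a discretely observed diffusion process. *Bernoulli* 5.

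[16] Lucchese, L., Pakkanen, M. S. and Veraart, A. E. D. (2023). Estimation and inference for multivariate continuous-time autoregressive processes. arXiv:2307.13020.

[17] Mai, H. (2014). Efficient maximum likelihood estimation for Lévy-driven Ornstein–Uhlenbeck processes. *Bernoulli* 20.

[18] McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3.

[19] Müller-Gronbach, T. and Yaroslavtseva, L. (2020). Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. arXiv:2010.00915.

[20] Nualart, D. and Schoutens, W. (2000). Chaotic and predictable representations for Lévy processes. *Stochastic Process. Appl.* 90.

[21] Ogihara, T. (2022). Asymptotically efficient estimation for diffusion processes with nonsynchronous observations. arXiv:2207.00180.

[22] Ogihara, T. and Uehara, Y. (2026). Gaussian quasi-likelihood estimation for nonsynchronously observed Lévy processes. arXiv:2611.25329.

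[23] Solé, J. L. and Utzet, F. (2008). Time-space harmonic polynomials relative to a Lévy process. *Bernoulli* 14.

[24] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
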